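# ONE NEURON COUNTS SUBSET SUMS: A SHORT PROOF OF SHAPLEY HARDNESS FOR MINIMAL NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley values are a standard tool for attributing a neural network's prediction to its inputs. A recent paper shows that computing them is #P-hard even for two ReLU neurons or one softmax attention layer. Its proof simulates weighted voting games and imports their hardness. We give a shorter proof that needs no result about cooperative games. As the bias of a *single* ReLU neuron varies, the Shapley value of one input counts the solutions of an arbitrary subset-sum instance, one size at a time. Attention over two scalar tokens approximates this neuron uniformly, so one reduction covers both architectures, including the original error tolerances. The only result we assume is the #P-hardness of #SAT. We also derive the same paper's bounds on interaction indices from one triangle inequality.

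## 1 INTRODUCTION

The Shapley value of a feature averages its marginal contribution over exponentially many coalitions of other features. For neural networks, computing this average is intractable in general (Van den Broeck et al., 2022; Marzouk et al., 2025). One might hope that very small networks are an exception.

Anonymous (2026) rules this out. Their Theorem 4.2, which we take as their main theorem, establishes #P-hardness for two ReLU neurons and for one attention layer over two tokens. The proof has two parts: *(i)* a cited theorem of Deng & Papadimitriou (1994) on weighted voting games, which contains the counting argument, and *(ii)* a separate simulation of such games for each architecture. Since Shapley weights depend on coalition size, the cited theorem in turn requires special subset-sum instances whose solutions all have the same size.

**Our contributions.** We replace both parts by two identities and one inequality (Table 1).

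**A direct reduction from subset sum.** We store the size of a coalition in the last digit of its weight. Consecutive biases of one neuron then isolate consecutive sizes, and the Shapley weights can be divided out. No equal-size condition, voting game, or interpolation is needed.

**One reduction for both architectures.** Attention over two scalars computes a soft maximum, and a ReLU computes a maximum. The attention case therefore follows from the ReLU case by a one-line estimate.

**A short proof of the interaction bounds.** The algorithm of Anonymous (2026) rests on their Theorem 3.2. We obtain exactly the same bounds by comparing the value function with the midpoint of its affine enclosure. This argument is independent of the hardness proof.

Table 1: **Ingredients of the Hardness Proofs.** Numbers in the middle column refer to Anonymous (2026).

| Step | Known proof | This paper |
|---|---|---|
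| Source of hardness | Exact cover, then equal-size subset sum, then voting games (cited as Lemma C.10) | Plain subset sum (proved as Lemma A.1) |
| ReLU | Threshold gate (Lemma C.14), first reduction (Proposition C.15) | Equations (4) and (5) |
| Attention | Logistic gate on three-dimensional tokens (Lemma C.18), threshold approximation (Lemma C.19), stability (Lemma C.11), second reduction (Proposition C.20) | Equation (6) |

## 2 PRELIMINARIES

**Notation.** We write $[d]:=\{1,\dots,d\}$ and identify a set $S\subseteq[d]$ with its indicator vector. For a vector $\mathbf w$, let $\mathbf w(S):=\sum_{j\in S}w_j$. For $t\in\mathbb R$, let $[t]^+:=\mathrm{ReLU}(t):=\max(t,0)$ and $[t]^-:=\min(t,0)$.

### 2.1 SHAPLEY VALUES AND INTERACTIONS

Fix a network $f:\mathbb R^d\to\mathbb R$, an input $\mathbf x$, and a baseline $\mathbf y$. The *baseline value function* $v(S)$ evaluates $f$ at the point that agrees with $\mathbf x$ on $S$ and with $\mathbf y$ elsewhere. For $\mathbf x=\mathbf 1_d$ and $\mathbf y=\mathbf 0_d$, this is $v(S)=f(S)$. The *Shapley value* of feature $i$ is

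$$\varphi_i(f):=\sum_{S\subseteq[d]\setminus\{i\}}\frac{|S|!\,(d-1-|S|)!}{d!}\,\big(v(S\cup\{i\})-v(S)\big).\tag{1}$$

The coefficient of $S$ is the probability that $S$ is the set of predecessors of $i$ in a uniformly random order. Hence, $\varphi_i$ is a weighted average of the *marginal contributions* $v(S\cup\{i\})-v(S)$.

**Interaction Indices.** For a target $S\subseteq[d]$ and a real *kernel* $\lambda$, which may depend on $S$, the *interaction index* is

$$\mathcal I(S):=\sum_{X\subseteq[d]}(-1)^{|S\setminus X|}\,\lambda(|X\setminus S|)\,v(X).\tag{2}$$

### 2.2 NETWORKS AND COUNTING PROBLEMS

**Attention.** A softmax attention layer maps tokens $\mathbf h_1,\mathbf h_2$ to two outputs. Output $t$ is the average of the vectors $\mathbf W_V\mathbf h_{t'}$, with weights proportional to $\exp\langle\mathbf W_Q\mathbf h_t,\mathbf W_K\mathbf h_{t'}\rangle$. An *attention network* consists of an affine embedding, this layer, and an affine read-out. For scalar tokens and $\mathbf W_Q=\mathbf W_K=\mathbf W_V=1$, the first output is

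$$A(h_1,h_2):=\frac{e^{h_1h_1}h_1+e^{h_1h_2}h_2}{e^{h_1h_1}+e^{h_1h_2}}.\tag{3}$$

**Hardness.** As in Anonymous (2026), parameters are rationals written in binary, and hardness refers to polynomial-time Turing reductions. Given $\mathbf a\in\mathbb N_0^n$ and $q\in\mathbb N_0$ in binary, #SUBSETSUM asks for the number of $S\subseteq[n]$ with $\mathbf a(S)=q$. We use one published result: #SAT, the problem of counting the satisfying assignments of a Boolean formula, is #P-hard (Arora & Barak, 2009, Chapter 17).

## 3 COUNTING SUBSET SUMS WITH ONE NEURON

We state our results with short sketches. Appendix A contains the complete proofs.

**Theorem 3.1** (Hardness for Minimal Networks)**.** *Let $\mathbf x=\mathbf 1_d$ and $\mathbf y=\mathbf 0_d$. Computing $\varphi_i(f)$ to within an additive error of $1/(4\cdot d!)$ is #P-hard for each of the following classes:*

*(i) networks with one hidden layer of one ReLU neuron, and likewise of two;*

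*(ii) attention networks over two tokens, even with scalar tokens and $\mathbf W_Q=\mathbf W_K=\mathbf W_V=1$.*

*Proof Sketch.* Give feature $j\le n$ the weight $da_j+1$, where $d=n+1$, and give feature $d$ the weight $1$. A coalition $S\subseteq[n]$ then weighs $d\,\mathbf a(S)+|S|$. For $\mathrm{ReLU}(\mathbf w^{\mathsf T}\mathbf z-b)$, the value $\varphi_d$ is the probability that the predecessors of $d$ weigh at least $b$. Its drop after $b=dq+k$ counts the solutions of size $k$. For attention, $A(1,1+u)-1$ is within $1$ of $\mathrm{ReLU}(u)$, and rescaling makes this error negligible.

Theorem 3.1 contains Theorem 4.2 of Anonymous (2026). It also contains the quantitative versions in their Propositions C.15 and C.20, which tolerate errors of $1/(4\cdot d!)$ and $1/(8\cdot d!)$, respectively.

## 4 BOUNDING INTERACTIONS FROM THE MIDPOINT

A *piece* is a subcube $\mathcal A=\{X:P\subseteq X\subseteq P\cup F\}$, where $P,F\subseteq[d]$ are disjoint. Let $\mathcal I_{\mathcal A}(S)$ be the sum in Equation (2) restricted to $X\in\mathcal A$. The next result is Theorem 3.2 of Anonymous (2026).

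**Theorem 4.1** (Interaction Bounds)**.** *Suppose that the coalitions are partitioned into pieces, each with affine bounds $\underline v\le v\le\overline v$. These yield lower and upper bounds on each $\mathcal I_{\mathcal A}(S)$, computable with $\mathcal O(d)$ arithmetic operations and kernel evaluations. Their sums over the pieces bound $\mathcal I(S)$.*

*Proof Sketch.* Each $\mathcal I_{\mathcal A}(S)$ is a weighted sum of discrete derivatives of $v$. Replacing $v$ by the affine function $(\underline v+\overline v)/2$ changes every evaluation by at most $(\overline v-\underline v)/2$.

## 5 RELATED WORK

**Voting and Bankruptcy Games.** Probing subset sums with an extra player of weight one is the idea behind Theorem 9 of Deng & Papadimitriou (1994), and we retain it. Faliszewski & Hemaspaandra (2009) spell out how exact cover supplies the equal-size instances needed there. A ReLU neuron with positive weights defines a *bankruptcy game*, whose Shapley value Aziz (2013) showed to be #P-complete. Thus, hardness for one neuron is not a new fact. Yamazaki & Matsui (2025) make the ReLU form explicit and use a unit-weight player to prove a related decision problem NP-complete. They also show that differences between consecutive biases are Shapley values of voting games.

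**Hardness of Feature Attribution.** Van den Broeck et al. (2022) treat logistic regression through number partitioning, and Marzouk et al. (2025) simulate voting games with sigmoidal and recurrent networks. Levi-Yosefi et al. (2026) use a probe feature to recover threshold counts in a closely related game, the absolute prediction shift of a linear model. Many reductions separate coalition sizes by interpolation (see Standke et al., 2026). We use an extra digit instead, a folklore device for subset sum. Lemma A.1 is also standard, and its packing of equations into digits goes back at least to Karp (1972).

**Attention and Certified Bounds.** Huben & Morris (2023) observed that an attention head with a bias token computes the SiLU activation, which approximates ReLU. Equation (6) is a scalar instance of their observation. Summing bounds over subcubes follows Boetius et al. (2026), and Equation (7) is the regrouping used by Anonymous (2026). Our change is to apply the midpoint–radius form of interval arithmetic (Moore et al., 2009), which replaces their slack functions and parity counts.

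## 6 LIMITATIONS

**Oracle Calls.** Our reduction makes $d+1$ non-adaptive oracle calls, whereas the original makes one. Both are Turing reductions, which is the notion the original theorem uses. Both also rely on weights written in binary.

**Scope of the Comparison.** We cite Aziz (2013) as reported by Yamazaki & Matsui (2025), and have not compared our argument with that proof. That result concerns case *(i)* only.

## 7 CONCLUSION

The Shapley value of a unit-weight input to an integer ReLU neuron is a tail probability of a subset sum. One extra digit turns these probabilities into exact counts, and attention inherits the hardness by approximating the neuron.

## A PROOFS

### A.1 HARDNESS FOR MINIMAL NETWORKS

The following lemma is a textbook fact. We include a proof so that the argument depends on #SAT alone.

**Lemma A.1** (Counting Subset Sums)**.** *#SUBSETSUM is #P-hard.*

*Proof.* Rewrite a Boolean formula as a circuit of two-input NAND gates $1,\dots,J$, with output gate $J$. Introduce one bit per variable, and two bits $c_j,e_j$ per gate, where $c_j$ stands for the gate's output. Let equation $0$ be $c_J=1$. If gate $j$ reads the bits $p$ and $p'$, let equation $j$ be

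$$p+p'+2c_j+e_j=3.$$

This determines $c_j,e_j$ as the two binary digits of $3-p-p'$, so $c_j=\mathrm{NAND}(p,p')$. The solutions of the system therefore correspond bijectively to the satisfying assignments.

Multiply equation $j$ by $6^j$ and add. Both sides of every equation lie in $\{0,\dots,5\}$, so the sum is equivalent to the system, by uniqueness of base-$6$ expansions. It is a subset-sum equation with $\mathcal O(J)$-bit coefficients. □

*Proof of Theorem 3.1.* Let $(\mathbf a,q)$ be an instance of #SUBSETSUM with $n$ items and $N$ solutions. For $b\in\mathbb Z$, set

$$d:=n+1,\qquad \mathbf w:=(da_1+1,\ \dots,\ da_n+1,\ 1),\qquad f_b(\mathbf z):=\mathrm{ReLU}(\mathbf w^{\mathsf T}\mathbf z-b).$$

*(i)* For an integer $t$, the difference $\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t)$ is $1$ if $t\ge0$, and $0$ otherwise. Since $w_d=1$, Equation (1) gives

$$\Phi(b):=d!\,\varphi_d(f_b)=\sum_{S\subseteq[n]:\ \mathbf w(S)\ge b}|S|!\,(n-|S|)!.\tag{4}$$

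For $S\subseteq[n]$, we have $\mathbf w(S)=d\,\mathbf a(S)+|S|$ with $0\le|S|<d$. So, for $0\le k\le n$, the equality $\mathbf w(S)=dq+k$ holds exactly when $\mathbf a(S)=q$ and $|S|=k$. Hence,

$$N=\sum_{k=0}^{n}\frac{\Phi(dq+k)-\Phi(dq+k+1)}{k!\,(n-k)!}.\tag{5}$$

Each $\Phi(b)$ is an integer, so rounding recovers it from any estimate of $\varphi_d(f_b)$ with error below $1/(2\cdot d!)$. Thus, $d+1$ such estimates determine $N$. All numbers involved have polynomially many bits, so Lemma A.1 proves the claim for one neuron. For two neurons, write $f_b=\frac12f_b+\frac12f_b$.

*(ii)* By Equation (3), $A(1,1+u)-1=ue^u/(1+e^u)$. Therefore, for every real $u$,

$$\mathrm{ReLU}(u)-\big(A(1,1+u)-1\big)=\frac{|u|}{1+e^{|u|}}\in[0,1].\tag{6}$$

Let $\beta:=8\cdot d!$, which has $\mathcal O(d\log d)$ bits, and consider the attention network

$$g_b(\mathbf z):=\frac{A\big(1,\ 1+\beta(\mathbf w^{\mathsf T}\mathbf z-b)\big)-1}{\beta}.$$

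Taking $u=\beta(\mathbf w^{\mathsf T}\mathbf z-b)$ in Equation (6) gives $0\le f_b-g_b\le1/\beta$ everywhere. The marginal contributions of $f_b$ and $g_b$ thus differ by at most $1/\beta$, and so do their averages $\varphi_d$. An estimate of $\varphi_d(g_b)$ with error at most $1/(4\cdot d!)$ is then an estimate of $\varphi_d(f_b)$ with error at most $3/(8\cdot d!)<1/(2\cdot d!)$. The reduction in *(i)* applies. □

### A.2 INTERACTION BOUNDS

For disjoint $B,C\subseteq[d]$, the *discrete derivative* is $\Delta v(C;B):=\sum_{U\subseteq C}(-1)^{|C\setminus U|}v(B\cup U)$. The bounds below are those of the extended Theorem 3.2 of Anonymous (2026), written in set notation.

**Theorem 4.1** (Extended)**.** *Let $\mathcal A$ be the piece given by $P$ and $F$, with affine bounds $\underline v\le v\le\overline v$ of slopes $\underline{\mathbf w},\overline{\mathbf w}$. Put $C:=S\cap F$, $r:=|C|$, and $\omega:=\overline v-\underline v$. With $B$ ranging over $P\subseteq B\subseteq P\cup(F\setminus S)$, define*

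$$\alpha_B:=(-1)^{|S\setminus(P\cup F)|}\lambda(|B\setminus S|),\qquad \Lambda^\pm:=\sum_B[\alpha_B]^\pm,$$

$$\overline\omega:=\max_B\omega(B),\qquad \varrho:=2^{r-1}\overline\omega+2^{r-2}(\overline{\mathbf w}-\underline{\mathbf w})(C),$$

$$[\underline\Delta,\overline\Delta]:=\begin{cases}[\min_B\underline v(B),\ \max_B\overline v(B)]&\text{if }C=\emptyset,\\ [\underline w_i-\overline\omega,\ \overline w_i+\overline\omega]&\text{if }C=\{i\},\\ [-\varrho,\ \varrho]&\text{if }r\ge2.\end{cases}$$

*Then $\Lambda^+\underline\Delta+\Lambda^-\overline\Delta\le\mathcal I_{\mathcal A}(S)\le\Lambda^+\overline\Delta+\Lambda^-\underline\Delta$. These bounds take $\mathcal O(d)$ arithmetic operations and kernel evaluations, and their sums over a partition bound $\mathcal I(S)$.*

*Proof.* Every $X\in\mathcal A$ is uniquely $B\cup U$ with $U\subseteq C$. Then $X\setminus S=B\setminus S$, and $S\setminus X$ is the disjoint union of $S\setminus(P\cup F)$ and $C\setminus U$. Hence,

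$$\mathcal I_{\mathcal A}(S)=\sum_B\alpha_B\,\Delta v(C;B).\tag{7}$$

It suffices to show that $\Delta v(C;B)\in[\underline\Delta,\overline\Delta]$. For $C=\emptyset$, this is immediate, as $\Delta v(\emptyset;B)=v(B)$. Otherwise, let $m:=(\underline v+\overline v)/2$, so that $|v-m|\le\omega/2$ on $\mathcal A$. The mean of the affine function $\omega$ over a cube is its value at the centre, so

$$|\Delta v(C;B)-\Delta m(C;B)|\le\frac12\sum_{U\subseteq C}\omega(B\cup U)=2^{r-1}\Big(\omega(B)+\tfrac12(\overline{\mathbf w}-\underline{\mathbf w})(C)\Big)\le\varrho.$$

Since $m$ is affine, its first differences are the constants $(\underline w_i+\overline w_i)/2$, and its higher differences vanish. In both cases, the endpoints $\Delta m(C;B)\pm\varrho$ are those stated. Summing over the pieces bounds $\mathcal I(S)$.

Finally, the extrema of an affine function over a subcube are read off from the signs of its slopes. Moreover, $\alpha_B$ depends only on $t=|B\setminus P|$, so $\Lambda^\pm$ is a sum of at most $d+1$ terms with multiplicities $\binom{|F\setminus S|}{t}$. This gives the operation count. □
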